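# Exact rates of hidden factor estimation in state-space Dynamic Generalized Factor Analysis models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the steady-state filtering error in Dynamic Generalized Factor Analysis models whose factors have unequal strength. The model is known, the state is finite-dimensional, stable and reachable, and the noise is white or has a spectrum uniformly comparable with that of a white noise. If the eigenvalues of the information matrix are bounded or grow like powers of the cross-sectional dimension, the error variance of every linear combination of the factors obeys a power law whose exponent we compute. For arbitrary loadings we obtain a necessary and sufficient condition for consistency.

*Keywords:* Generalized Factor Analysis, weak factors, Kalman filtering, convergence rates, system zeros.

## 1 Introduction

Generalized Factor Analysis describes a large collection of variables by a few hidden factors and an idiosyncratic noise, that is, a noise which cross-sectional averaging removes. The static theory goes back to Chamberlain & Rothschild (1983). Its dynamic counterpart (DGFA) was developed by Forni & Lippi (2001).

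Our starting point is the state-space analysis of Picci, Falconi, Ferrante & Zorzi (2022). They assume white noise and *strongly linearly independent* loadings: $\lambda_{\min}(C_N^\top C_N)\to\infty$, where $C_N$ is the loading matrix of the first $N$ outputs. They prove that the innovation of the Kalman predictor has unbounded covariance, whereas the pure filter leaves an idiosyncratic residual and is consistent. Their argument bounds the filtering error covariance by a multiple of $1/\lambda_{\min}(C_N^\top C_N)$.

In econometrics, Kalman estimators have been studied mainly when all eigenvalues of $C_N^\top C_N$ are of order $N$. The error variance is then $O(1/N)$; see Doz, Giannone & Reichlin (2011), Barigozzi & Luciani (2017, 2019) and, most recently, Barigozzi, Fresoli & Ruiz (2026). Unequal strengths $N^{\alpha_j}$ with $\alpha_j>0$ are treated by Bai & Ng (2023), for principal components.

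These rates are attainable from a single cross-section. When there are fewer shocks than states, however, the past of a strong factor can carry accurate information about a weak one. Gersing, Barigozzi, Rust & Deistler (2023) show that factors of bounded strength arise naturally in dynamic models. Gersing (2024) recovers the common shocks causally under a minimum-phase condition, without rates. The role of minimum phase in filtering with vanishing noise is classical (Kwakernaak & Sivan, 1972), as is filtering from partly noiseless data (Schumacher, 1985). To our knowledge, the exact order of the error has not been determined when several strengths and arbitrary zeros are present together.

### 1.1 Contributions of the paper

We work under Assumptions A and B of Section 2. They include the setting of Picci et al. (2022), allow coloured noise, and place no condition on the loadings.

1. The main result, Theorem 2, bounds the filtering error covariance from above and below by the same explicit matrix, whenever the information matrix plus the identity is comparable with a diagonal matrix in fixed coordinates. The constants do not depend on the strengths.
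2. If the eigenvalues of that matrix are of order $N^{\alpha_j}$ with $\alpha_j\ge0$, such coordinates always exist. Theorem 3 then gives the exact error exponent of every linear combination of the factors, for the filter and for the smoother. Even with strongly linearly independent loadings, the filter can beat the earlier bound by a power of $N$.
3. For arbitrary loadings, Corollaries 1 and 2 replace strong linear independence by a necessary and sufficient condition for consistency and for convergence of the filter model to the DGFA representation.

We also find the least possible growth of the predictor's innovation covariance, for noise spectra bounded above and away from zero (Theorem 1).

*Notations:* Random variables are boldface and have zero mean. All estimators are linear and use the true parameters. We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, and $\int$ for the normalized integral over $\mathbb T$. The variable $z$ is the delay, so causal filters correspond to the Hardy spaces $H^2$ and $H^\infty$ of $\mathbb D$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For numbers or symmetric matrices, $X\lesssim Y$ means $X\le cY$ with $c$ independent of $N$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The constant $c$ may change from line to line. The first $j$ rows of $M$ form the matrix $M_{[j]}$.

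## 2 State-space DGFA models with factors of unequal strength

Consider the model
$$
\mathbf x(t)=A\mathbf x(t-1)+B\mathbf u(t),\qquad \mathbf y(t)=C\mathbf x(t)+\mathbf w(t),\tag{1}
$$
where $\mathbf x$ has dimension $n$ and $C\in\mathbb R^{\infty\times n}$. A subscript $N$ denotes truncation to the first $N$ outputs. We assume the following throughout.

**A.** The eigenvalues of $A$ lie in $\mathbb D$, the matrix $B\in\mathbb R^{n\times q}$ has rank $q$, and $(A,B)$ is reachable. The process $\mathbf u$ is white with covariance $I_q$, and $\mathbf x$ is stationary. We put $Q=BB^\top$.

**B.** The noise $\mathbf w$ is stationary and orthogonal to $\mathbf u$ at all times. For some $\kappa\ge1$ and all $N$, the spectral density $\Phi_N$ of $\mathbf w_N$ satisfies
$$
\kappa^{-1}R_N\le\Phi_N\le\kappa R_N\quad\text{a.e. on }\mathbb T,
$$
where the $R_N>0$ are the leading blocks of a constant real matrix $R$ that is bounded on $\ell^2$.

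The case $\kappa=1$ is the white idiosyncratic noise of Picci et al. (2022). The case $R=I$ covers every noise whose spectra are uniformly bounded above and away from zero.

The *information matrix* is $J_N=C_N^\top R_N^{-1}C_N$. It is nondecreasing in $N$, since $\xi^\top J_N\xi=\max_{b\in\mathbb R^N}(2b^\top C_N\xi-b^\top R_Nb)$. The next assumption is used only where stated.

**C.** There are $\alpha_1\ge\dots\ge\alpha_n\ge0$ such that $\lambda_j(I+J_N)\asymp N^{\alpha_j}$ for every $j$.

The transfer function from $\mathbf u$ to $\mathbf x$ is
$$
G(z)=(I-zA)^{-1}B=\frac{M(z)}{\det(I-zA)},\qquad M(z)=\operatorname{adj}(I-zA)B .
$$
Its denominator has no zeros in $\overline{\mathbb D}$. It has the polynomial left inverse $L(z)=(B^\top B)^{-1}B^\top(I-zA)$, so $G$ and $M$ have rank $q$ throughout $\overline{\mathbb D}$.

Let $\Pi_N$ be the error covariance of the *pure filter*, which projects $\mathbf x(t)$ on the closed span of $\{\mathbf y_N(s),s\le t\}$. Let $S_N$ be that of the *smoother*, which uses all $s\in\mathbb Z$. For a real row vector $a$,
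$$
a\Pi_Na^\top=\inf_{K\in H^2}\int\left(|aG-KC_NG|^2+K\Phi_NK^*\right),\tag{2}
$$
and $aS_Na^\top$ is the same infimum over $L^2$. Let $\Lambda_N$ be the covariance of the one-step prediction error of $\mathbf y_N$. If $\Phi_N^y$ is the spectral density of $\mathbf y_N$, then $b\Lambda_Nb^\top$ is the infimum of $\int K\Phi^y_NK^*$ over $K\in H^2$ with $K(0)=b$.

A superscript $0$ refers to the *reference model*, in which $\mathbf w$ is white with covariance $R$. The variational formulas give
$$
\kappa^{-1}\Pi_N^0\le\Pi_N\le\kappa\Pi_N^0,\tag{3}
$$
and likewise for $S_N$ and $\Lambda_N$. In the reference model, the state prediction error covariance $P_N$ satisfies the usual Kalman equations
$$
\begin{gathered}
P_N=A\Pi_N^0A^\top+Q,\qquad \Lambda^0_N=C_NP_NC_N^\top+R_N,\\
\Pi_N^0=P_N^{1/2}\big(I+P_N^{1/2}J_NP_N^{1/2}\big)^{-1}P_N^{1/2}.
\end{gathered}\tag{4}
$$
If $J_N>0$, least squares on one cross-section gives the static bound $\Pi_N^0\le J_N^{-1}$.

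## 3 The static case: ordering the factors by strength

The eigenvectors of $J_N$ move with $N$, so it is not evident that fixed coordinates can be ranked by strength. The monotonicity of $J_N$ makes this possible.

**Proposition 1.** *Let $r$ be the number of eigenvalues of $J_N$ that diverge. There are orthonormal coordinates, independent of $N$, in which*
$$
\operatorname{diag}\{\underline\mu_NI_r,\,I_{n-r}\}\lesssim I+J_N\lesssim\operatorname{diag}\{\overline\mu_NI_r,\,I_{n-r}\},\tag{5}
$$
*where $\underline\mu_N=\lambda_r(I+J_N)$ and $\overline\mu_N=\lambda_1(I+J_N)$. For $r=0$ this reads $I+J_N\asymp I$.*

**Proof.** The set $\mathcal W=\{\xi:\sup_N\xi^\top J_N\xi<\infty\}$ is a subspace, and $\xi^\top J_N\xi\le c|\xi|^2$ on it. Choose coordinates whose first vectors span $\mathcal W^\perp$, and let $J_N'$ be the corresponding leading block of $J_N$.

If $\xi'$ is the projection of $\xi$ on $\mathcal W^\perp$, then $|J_N^{1/2}\xi|$ and $|J_N^{1/2}\xi'|$ differ by at most $c|\xi|$. Hence $I+J_N\asymp\operatorname{diag}\{I+J_N',I\}$. The quadratic forms of $J_N'$ increase to infinity pointwise on the unit sphere, and therefore uniformly by compactness. Comparable matrices have comparable eigenvalues, so $\dim\mathcal W^\perp=r$ and (5) follows. $\square$

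A normalization of the following kind is an assumption in Bai & Ng (2023). Up to constants, it follows from the growth of the eigenvalues alone. The argument adapts the one of Raghunathan (1979) for the multiplicative ergodic theorem.

**Proposition 2.** *Under Assumption C there are orthonormal coordinates, independent of $N$, in which*
$$
I+J_N\asymp D_N:=\operatorname{diag}\{N^{\alpha_1},\dots,N^{\alpha_n}\}.
$$

**Proof.** Put $\gamma_j=2^{\alpha_j/2}$ and $|\xi|_k^2=\xi^\top(I+J_{2^k})\xi$. These norms are nondecreasing in $k$. Let $e_1^k,\dots,e_n^k$ be ordered orthonormal eigenvectors of $I+J_{2^k}$, and let $\mathcal E_j^k=\operatorname{span}\{e_j^k,\dots,e_n^k\}$. We show by induction on $j$ that
$$
|\xi|_k\le c\,\gamma_j^k|\xi|\qquad\text{for all }0\le k\le p\text{ and }\xi\in\mathcal E_j^p.\tag{6}
$$
For $j=1$ this is Assumption C. If $\gamma_j=\gamma_{j-1}$, it follows from $\mathcal E_j^p\subset\mathcal E_{j-1}^p$.

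Suppose then that $\gamma_j<\gamma_{j-1}$ and $|\xi|=1$. Set $\xi_p=\xi$, and for $l<p$ let $\xi_l$ be the orthogonal projection of $\xi_{l+1}$ on $\mathcal E_j^l$. Then $|\xi_l|\le1$, so $|\xi_l|_l\le c\gamma_j^l$. Moreover $\xi_{l+1}-\xi_l=\sum_{i<j}b_{il}e_i^l$, where
$$
|b_{il}|\gamma_i^l\le c|\xi_{l+1}|_l\le c|\xi_{l+1}|_{l+1}\le c\gamma_j^l .
$$
The induction hypothesis gives $|e_i^l|_k\le c\gamma_i^k$ for $i<j$ and $k\le l$. Therefore
$$
|\xi|_k\le|\xi_k|_k+c\sum_{i<j}\sum_{l\ge k}(\gamma_j/\gamma_i)^l\gamma_i^k\le c\gamma_j^k,
$$
which is (6).

Along a subsequence of $p$, the bases $(e_j^p)$ converge to an orthonormal basis $(e_j)$, and $|e_j|_k\le c\gamma_j^k$ for all $k$. In this basis, the Cauchy–Schwarz inequality and monotonicity in $N$ give $I+J_N\lesssim D_N$. Thus $D_N^{-1/2}(I+J_N)D_N^{-1/2}$ is bounded. By Assumption C its determinant is bounded away from zero, and hence so is its least eigenvalue. $\square$

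## 4 The dynamic case: the one-step predictor

With coercive noise, a single diverging eigenvalue of $J_N$ is enough to make the innovation covariance unbounded. Let $\nu$ be the least integer for which $[B\ AB\ \cdots\ A^{\nu-1}B]$ has rank $n$.

**Theorem 1.** *Under Assumptions A and B with $R=I$,*
$$
\|\Lambda_N\|\gtrsim\|C_N\|^{2/\nu}.
$$
*The covariances $\Lambda_N$ are uniformly bounded if and only if all columns of $C$ belong to $\ell^2$. For every $(A,B)$ there is a matrix $C$, with bounded entries and strongly linearly independent columns, such that $\|\Lambda_N\|\asymp\|C_N\|^{2/\nu}$.*

**Proof.** By (3) it suffices to treat the reference model. Put $\ell=\|\Lambda_N^0\|=1+\|P_N^{1/2}J_NP_N^{1/2}\|$. By (4), $\Pi_N^0\ge P_N/\ell$, so $P_N\ge Q+AP_NA^\top/\ell$. Iteration gives
$$
P_N\ge\sum_{k<\nu}\ell^{-k}A^kQ(A^k)^\top\gtrsim\ell^{1-\nu}I .
$$
Hence $\ell\gtrsim\ell^{1-\nu}\|C_N\|^2$, which is the first claim. Since $P_N\le\operatorname{Var}\mathbf x(t)$, we also have $\ell\lesssim1+\|C_N\|^2$, and the second claim follows.

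For the third, let $\mathcal R_k$ be the range of $[B\ \cdots\ A^{k-1}B]$, with $\mathcal R_0=\{0\}$. Let $E_k$ be the orthogonal projector on $\mathcal R_k\ominus\mathcal R_{k-1}$. Let the rows of $C$ cycle through an orthonormal basis adapted to these subspaces. Multiply the $l$-th occurrence of a basis vector in the range of $E_k$ by $(l^{k/\nu}-(l-1)^{k/\nu})^{1/2}\le1$.

For $N\ge n$ we then have $\|C_N\|^2\asymp N$ and $J_N\asymp W^2$, where $W=\sum_{k\le\nu}N^{k/(2\nu)}E_k$. Since $B=E_1B$ and $E_lAE_k=0$ for $l>k+1$, the static bound gives
$$
\ell\lesssim1+\|WB\|^2+\|WAW^{-1}\|^2\lesssim N^{1/\nu}.\qquad\square
$$

## 5 The dynamic case: the pure filter

If $q=n$, then $P_N\asymp I$, and (4) yields $\Pi_N\asymp(I+J_N)^{-1}$. If $q<n$, as happens when the state contains lagged variables, $P_N$ may degenerate and the dynamics can change the order of the error.

Fix coordinates for the state. Let $\Omega_j$ be the error covariance of the estimate of $\mathbf x(t)$ from the *noiseless* present and past of $\mathbf x_1,\dots,\mathbf x_j$:
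$$
a\Omega_ja^\top=\inf_{F\in H^2}\int|aG-FG_{[j]}|^2 .
$$
Thus $\operatorname{Var}\mathbf x(t)=\Omega_0\ge\Omega_1\ge\dots\ge\Omega_n=0$, and $\Omega_0>0$ by reachability. These matrices do not depend on $N$. For $D=\operatorname{diag}\{d_1,\dots,d_n\}$, define
$$
Y(D)=\int G(G^*DG)^{-1}G^*,\qquad Z(D)=\sum_{j=1}^n\frac{\Omega_{j-1}}{d_j}.
$$

**Theorem 2.** *Under Assumptions A and B there is a constant $c$, depending only on the matrices $A,B$ in the chosen coordinates, such that for every $N$ and all $d_1\ge\dots\ge d_n>0$,*
$$
\begin{aligned}
I+J_N\ge D\quad&\Longrightarrow\quad\Pi_N\le c\kappa\,[Y(D)+Z(D)],\\
I+J_N\le D\quad&\Longrightarrow\quad\Pi_N\ge(c\kappa)^{-1}[Y(D)+Z(D)].
\end{aligned}
$$
*The same implications hold for $S_N$ with $Z(D)$ omitted. In particular, if $I+J_N\asymp\operatorname{diag}\{d_{1,N},\dots,d_{n,N}\}$ with ordered entries, then*
$$
\Pi_N\asymp S_N+\sum_{j=1}^n\frac{\Omega_{j-1}}{d_{j,N}}.\tag{7}
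$$

The proof uses the minors of $M$. Below, $\sigma$ and $\tau$ are subsets of $\{1,\dots,n\}$ with $q$ and $q-1$ elements respectively, and $M_\sigma$ consists of the rows of $M$ indexed by $\sigma$. Put
$$
\Delta_\sigma=\det M_\sigma,\qquad\Delta^a_\tau=\det\begin{bmatrix}M_\tau\\ aM\end{bmatrix},\qquad d_\sigma=\prod_{i\in\sigma}d_i,
$$
and define $d_\tau$ likewise, with $d_\emptyset=1$. Identically zero minors are omitted from all sums and maxima. Computing $\det(M^*DM+M^*a^\top aM)$ by the rank-one update formula and by the Cauchy–Binet formula gives
$$
\psi_a:=aG(G^*DG)^{-1}G^*a^\top=\frac{\sum_\tau d_\tau|\Delta_\tau^a|^2}{\sum_\sigma d_\sigma|\Delta_\sigma|^2}\quad\text{on }\mathbb T.\tag{8}
$$

**Proof of Theorem 2.** All constants in this proof depend only on $(A,B)$. We first recast filtering as a constrained problem in $H^2$ and prove the lower bound. We then solve the constraint twice, each time up to a polynomial factor. The two factors are coprime, so the solutions can be combined.

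*Step 1: an equivalent problem.* For $T>0$ let
$$
X_T(a)=\inf\Big\{\int FT^{-1}F^*:\ F\in H^2,\ FG=aG\Big\},
$$
where $F$ is a row of length $n$. This quantity is nonincreasing in $T$. We claim that
$$
c^{-1}X_{I+J_N}(a)\le a\Pi_N^0a^\top\le cX_{I+J_N}(a).\tag{9}
$$

Given $K\in H^2$, put $E=(aG-KC_NG)L$ and $F=E+KC_N$. Then $FG=aG$ and
$$
F=[\,E\ \ KR_N^{1/2}\,]\,\Gamma,\qquad\Gamma=\begin{bmatrix}I\\R_N^{-1/2}C_N\end{bmatrix},\qquad\Gamma^\top\Gamma=I+J_N .
$$
Since $\Gamma(\Gamma^\top\Gamma)^{-1}\Gamma^\top$ is an orthogonal projector,
$$
F(I+J_N)^{-1}F^*\le\|L\|_\infty^2|aG-KC_NG|^2+KR_NK^* .
$$
Together with (2), this gives the left inequality in (9).

Conversely, given an admissible $F$, put $E=F(I+J_N)^{-1}$ and $K=EC_N^\top R_N^{-1}$. Then $aG-KC_NG=EG$ and $|E|^2+KR_NK^*=F(I+J_N)^{-1}F^*$. As $G$ is bounded, the right inequality follows.

The same argument applies to the smoother, with $L^2$ in place of $H^2$. There the minimization is pointwise, and its value for $T=D$ is $\int\psi_a=aY(D)a^\top$. This proves the assertions on $S_N$. By (3) and (9), it remains to show that $X_D(a)$ is comparable with $a[Y(D)+Z(D)]a^\top$, uniformly in $a$ and $D$.

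*Step 2: the lower bound.* Since $H^2\subset L^2$, we have $X_D(a)\ge aY(D)a^\top$. If $F$ is admissible, its first $j-1$ entries are a competitor in the definition of $\Omega_{j-1}$. Since $d_i\le d_j$ for $i\ge j$,
$$
a\Omega_{j-1}a^\top\le\|G\|_\infty^2\sum_{i\ge j}\int|F_i|^2\le\|G\|_\infty^2\,d_j\int FD^{-1}F^* .
$$
Dividing by $d_j$ and summing gives $aZ(D)a^\top\le cX_D(a)$.

*Step 3: a solution up to zeros on $\mathbb T$.* We construct a fixed nonzero polynomial $\chi$, with all its zeros on $\mathbb T$, and a row $F'\in H^2$ such that
$$
F'G=\chi\,aG,\qquad\int F'D^{-1}F'^*\le c\,aZ(D)a^\top.\tag{10}
$$

For each $j\ge1$, write the Smith form $M_{[j]}=U\Xi V$. Here $U$ and $V$ are polynomial matrices with polynomial inverses. The only nonzero entries of $\Xi$ are its first diagonal entries $s_1,\dots,s_k$, each of which divides the next. Let $\chi$ be the product, over all $j$ and $i$, of the linear factors of $s_i$ that vanish on $\mathbb T$, counted with multiplicity.

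Let $\mathcal K_j=\{b\in\mathbb R^{1\times n}:b\Omega_j=0\}$. If $b\in\mathcal K_j$, the polynomial row $h=bMV^{-1}$ is an $H^2$ limit of rows $F\Xi$ with $F\in H^2$. Convergence in $H^2$ implies locally uniform convergence in $\mathbb D$, so
$$
h_i=0\ \text{ for }i>k,\qquad h_i/s_i\ \text{ has no poles in }\mathbb D\ \text{ for }i\le k.\tag{11}
$$
Consequently the row
$$
F_{j,b}=\chi\,[\,h_1/s_1\ \cdots\ h_k/s_k\ \ 0\ \cdots\ 0\,]\,U^{-1}
$$
has no poles in $\overline{\mathbb D}$ and satisfies $F_{j,b}G_{[j]}=\chi\,bG$. It is linear in $b$, so $\int|F_{j,b}|^2\le c|b|^2$. Extend it by zeros from length $j$ to length $n$. Since $d_i\ge d_j$ for $i\le j$,
$$
\int F_{j,b}D^{-1}F_{j,b}^*\le c|b|^2/d_j .
$$

Now $\{0\}=\mathcal K_0\subset\dots\subset\mathcal K_n=\mathbb R^{1\times n}$. Write $a=\sum_jb_j$ with $b_j\in\mathcal K_j\ominus\mathcal K_{j-1}$. Then
$$
|b_j|^2\le\operatorname{dist}(a,\mathcal K_{j-1})^2\le c\,a\Omega_{j-1}a^\top,
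$$
and $F'=\sum_jF_{j,b_j}$ satisfies (10).

*Step 4: a solution up to zeros in $\mathbb D$.* We construct a fixed nonzero polynomial $\beta$, with all its zeros in $\mathbb D$, and a row $F''\in H^\infty$ such that
$$
F''G=\beta\,aG,\qquad F''D^{-1}F''^*\le c\,\psi_a\quad\text{a.e. on }\mathbb T.\tag{12}
$$
A weighted least-squares solution is a convex combination of solutions of square subsystems (Ben-Tal & Teboulle, 1990). We replace the convex weights by analytic ones. Passing to minors in this way is familiar from the matrix corona theorem (Fuhrmann, 1968).

Factor $\Delta_\sigma=\beta_\sigma p_\sigma$, where $\beta_\sigma$ is monic with all zeros in $\mathbb D$ and $p_\sigma$ has no zeros in $\mathbb D$. Put $\beta=\prod_\sigma\beta_\sigma$. Lemma 1 of the Appendix, applied to the polynomials $d_\sigma^{1/2}p_\sigma$, provides $\varphi_\sigma\in H^\infty$ with
$$
\sum_\sigma\varphi_\sigma=1,\qquad|\varphi_\sigma|^2\le c\,\frac{d_\sigma|p_\sigma|^2}{\sum_{\sigma'}d_{\sigma'}|p_{\sigma'}|^2},\tag{13}
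$$
where $c$ does not depend on $D$. The $p_\sigma$ have no common zero in $\overline{\mathbb D}$, because $M$ has rank $q$ there. Hence $\varphi_\sigma/p_\sigma\in H^\infty$, and so $\beta\varphi_\sigma/\Delta_\sigma\in H^\infty$.

Let $I_\sigma$ consist of the rows of $I_n$ indexed by $\sigma$, and set
$$
F''=\beta\sum_\sigma\varphi_\sigma\,aM\,M_\sigma^{-1}I_\sigma .
$$
Then $F''\in H^\infty$ and $F''M=\beta\,aM$. By Cramer's rule, the $i$-th entry of $aMM_\sigma^{-1}I_\sigma$ is $\pm\Delta^a_{\sigma\setminus\{i\}}/\Delta_\sigma$ if $i\in\sigma$, and zero otherwise. On $\mathbb T$ each $|\beta_\sigma|$ lies between two positive constants, so (13) and (8) give
$$
\frac{|\beta\varphi_\sigma|^2}{d_i}\,\frac{|\Delta^a_{\sigma\setminus\{i\}}|^2}{|\Delta_\sigma|^2}\le c\,\frac{d_{\sigma\setminus\{i\}}|\Delta^a_{\sigma\setminus\{i\}}|^2}{\sum_{\sigma'}d_{\sigma'}|\Delta_{\sigma'}|^2}\le c\,\psi_a .
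$$
Summing the finitely many terms proves (12).

*Step 5: the upper bound.* The polynomials $\chi$ and $\beta$ have no common zero. Thus $\tilde\chi\chi+\tilde\beta\beta=1$ for polynomials $\tilde\chi,\tilde\beta$ that depend only on $(A,B)$. The row $F=\tilde\chi F'+\tilde\beta F''$ belongs to $H^2$ and satisfies $FG=aG$. By (10) and (12),
$$
X_D(a)\le c\,a[Y(D)+Z(D)]a^\top .
$$
Finally, (7) follows because $Y$ and $Z$ are homogeneous of degree $-1$ in $D$. $\square$

Under Assumption C both terms of (7) can be evaluated. Use the coordinates of Proposition 2, and for $a\ne0$ let
$$
j(a)=\min\{j:a\Omega_j=0\}.
$$
This is the number of leading factors whose present and past determine $a\mathbf x(t)$.

For $\zeta\in\mathbb T$, let $m_\sigma(\zeta)$ and $m^a_\tau(\zeta)$ be the orders of vanishing of $\Delta_\sigma$ and $\Delta_\tau^a$ at $\zeta$. Write $\alpha_\sigma=\sum_{i\in\sigma}\alpha_i$, and likewise $\alpha_\tau$. Define
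$$
\eta(a)=\min_{\zeta\in\mathbb T}\ \min_{s\ge0}\Big\{s+\max_\sigma\big[\alpha_\sigma-2s\,m_\sigma(\zeta)\big]-\max_\tau\big[\alpha_\tau-2s\,m^a_\tau(\zeta)\big]\Big\}.\tag{14}
$$
Reachability gives $aG\not\equiv0$, so by (8) some $\Delta^a_\tau$ is nonzero. Formula (14) is a finite computation. The function of $s$ is piecewise linear, and only the roots of the minors on $\mathbb T$ and one further point $\zeta$ need to be examined.

**Theorem 3.** *Under Assumptions A, B and C, for every real row vector $a\ne0$,*
$$
aS_Na^\top\asymp N^{-\eta(a)},\qquad a\Pi_Na^\top\asymp N^{-\min\{\eta(a),\ \alpha_{j(a)}\}} .
$$

**Proof.** Apply Theorem 2 with $d_j=N^{\alpha_j}$. Since $a\Omega_{j-1}a^\top>0$ exactly when $j\le j(a)$, we have $aZ(D_N)a^\top\asymp N^{-\alpha_{j(a)}}$. It remains to estimate $\int\psi_a$.

Cover $\mathbb T$ by finitely many arcs $\{\zeta e^{\mathrm i\theta}:|\theta|\le\epsilon_\zeta\}$ on which no nonzero minor vanishes, except possibly at the centre $\zeta$. Every root on $\mathbb T$ is then a centre. We also include a centre that is not a root.

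On such an arc, $|\Delta_\sigma|\asymp|\theta|^{m_\sigma(\zeta)}$ and $|\Delta^a_\tau|\asymp|\theta|^{m^a_\tau(\zeta)}$. Substitute $|\theta|=\epsilon_\zeta e^{-v}$ in (8). The integral of $\psi_a$ over the arc becomes comparable with $\int_0^\infty e^{f(v)}dv$, where
$$
f(v)=-v+\max_\tau[\log d_\tau-2v\,m_\tau^a(\zeta)]-\max_\sigma[\log d_\sigma-2v\,m_\sigma(\zeta)].
$$

The function $f$ is continuous and piecewise linear. The number of pieces and the size of the slopes are bounded independently of $N$, and every slope is an odd integer. The last slope is negative, because some $m_\sigma(\zeta)$ is zero. Thus $f$ attains its maximum.

Since every slope has modulus at least one, each piece contributes at most $e^{\max f}$ to the integral. Since the slopes are bounded, the unit interval to the right of a maximizer contributes at least a constant times $e^{\max f}$. Setting $v=s\log N$ for $N\ge2$ and summing over the arcs gives $\int\psi_a\asymp N^{-\eta(a)}$. $\square$

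In particular, no logarithmic factors occur, and the filter attains the rate of the smoother exactly when $\eta(a)\le\alpha_{j(a)}$.

We now drop Assumption C and use the coordinates of Proposition 1.

**Corollary 1.** *Under Assumptions A and B, the following are equivalent.*

1. $\Pi_N\to0$.
2. $\lambda_{\min}[G(z)^*J_NG(z)]\to\infty$ *for every* $z\in\mathbb D$.
3. $M_{[r]}(z)$ *has rank $q$ for every* $z\in\mathbb D$.

*Suppose they hold, and let $s_q$ be the last invariant factor of $M_{[r]}$. Put $\gamma=1$ if $s_q$ has no root on $\mathbb T$. Otherwise put $\gamma=1/(2m)$, where $m$ is the largest multiplicity of such a root. Then*
$$
\overline\mu_N^{\,-\gamma}\lesssim\|\Pi_N\|\lesssim\underline\mu_N^{-\gamma}.\tag{15}
$$

**Proof.** Conditions 2 and 3 are equivalent by (5).

Theorem 2 and (5) give $\Pi_N\gtrsim\Omega_r$, so condition 1 forces $\Omega_r=0$. Every row of $G$ is then an $H^2$ limit of rows $FG_{[r]}$. For $z\in\mathbb D$, the equation $G_{[r]}(z)v=0$ therefore implies $G(z)v=0$, and hence $v=0$. This is condition 3.

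Conversely, under condition 3 the matrix $M_{[r]}$ has $q$ invariant factors, none of which vanishes in $\mathbb D$. Such polynomials are outer, so each $s_iH^2$ is dense in $H^2$. The Smith form then shows that $\Omega_r=0$.

For $D=\operatorname{diag}\{\mu I_r,I_{n-r}\}$ it follows that $\|Z(D)\|\asymp1/\mu$, uniformly in $\mu\ge1$. On $\mathbb T$ we have $G^*G\asymp I$ and $G^*DG\asymp I+\mu M_{[r]}^*M_{[r]}$. The least singular value of $M_{[r]}$ is comparable there with $|s_q|$, because every $s_i$ divides $s_q$. Hence
$$
\|Y(D)\|\asymp\operatorname{tr}Y(D)\asymp\int\frac1{1+\mu|s_q|^2}\asymp\mu^{-\gamma}.
$$
The last step uses $\int_0^1(1+\mu\theta^{2m})^{-1}d\theta\asymp\mu^{-1/(2m)}$. Theorem 2 and (5) now give (15), and with it condition 1. $\square$

For $R=I$, condition 2 asks that the $q$ columns of the transfer function $CG(z)$ be strongly linearly independent at each point of $\mathbb D$. The hypothesis of Picci et al. (2022) concerns all $n$ columns of $C$. It implies $r=n$, in which case condition 3 is automatic.

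To attain these rates one need not know the spectrum of the noise. Apply the steady-state Kalman filter of the reference model to the actual data:
$$
\begin{aligned}
\hat{\mathbf x}_N(t)&=A\hat{\mathbf x}_N(t-1)+P_NC_N^\top(\Lambda_N^0)^{-1}[\mathbf y_N(t)-C_NA\hat{\mathbf x}_N(t-1)],\\
\mathbf y_N(t)&=C_N\hat{\mathbf x}_N(t)+\hat{\mathbf e}_N(t).
\end{aligned}\tag{16}
$$
We say that (16) *converges to the DGFA representation* (1) if $\hat{\mathbf x}_N\to\mathbf x$ and $\hat{\mathbf e}_N\to\mathbf w$ entrywise in mean square, and the spectral densities of $\hat{\mathbf e}_N$ are uniformly bounded.

**Corollary 2.** *Under Assumptions A and B, the error covariance of $\hat{\mathbf x}_N$ lies between $\Pi_N$ and $\kappa^2\Pi_N$, and the spectral density of $\hat{\mathbf e}_N$ is at most $\kappa R_N$. The model (16) converges to the DGFA representation (1) if and only if the conditions of Corollary 1 hold.*

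**Proof.** The cost (2) of any filter is at most $\kappa$ times its cost in the reference model. So the error covariance is at most $\kappa\Pi_N^0\le\kappa^2\Pi_N$. It is at least $\Pi_N$ by optimality.

In the reference model, as computed by Picci et al. (2022), $\hat{\mathbf e}_N$ is $R_N(\Lambda_N^0)^{-1}$ times the innovation. It is therefore white with covariance $R_N(\Lambda_N^0)^{-1}R_N\le R_N$. The actual spectral density of $\mathbf y_N$ is at most $\kappa$ times the reference one, which gives the bound $\kappa R_N$.

The last assertion follows from Corollary 1 and the identity $\hat{\mathbf e}_N-\mathbf w_N=C_N(\mathbf x-\hat{\mathbf x}_N)$. $\square$

**Remark 1.** Under Assumption C with $R=I$, Theorem 3 also gives the exact growth of the predictor's innovation. Indeed, by (3) and (4),
$$
\|\Lambda_N\|\asymp\operatorname{tr}[(I+J_N)P_N]\asymp\sum_jN^{\alpha_j}\big(Q_{jj}+A_j\Pi_NA_j^\top\big),
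$$
where $A_j$ is the $j$-th row of $A$ in the coordinates of Proposition 2.

**Remark 2.** The constant in Theorem 2 depends on the coordinates, so the theorem cannot simply be applied in a moving eigenbasis of $J_N$. For loadings of irregular growth, Corollary 1 decides consistency, but the two bounds in (15) need not match.

## 6 Examples

**Example 1.** Let $q=1$, $m\ge1$ and $\vartheta\in\mathbb R\setminus\{0\}$. Take
$$
G(z)=[\,(1-\vartheta z)^m\ \ 1\ \ z\ \cdots\ z^{m-1}\,]^\top,
$$
which is a shift register of length $m+1$ after a change of coordinates. Suppose that $I+J_N\asymp\operatorname{diag}\{N,N^\alpha,\dots,N^\alpha\}$ with $0\le\alpha<1$. We estimate the current shock $\mathbf x_2(t)=\mathbf u(t)$.

Here $j(a)=1$ if $|\vartheta|\le1$, and $j(a)=2$ otherwise. If $|\vartheta|\ne1$, no minor vanishes on $\mathbb T$ and $\eta(a)=1$. If $|\vartheta|=1$,
$$
\eta(a)=\min_{s\ge0}\{s+\max(1-2ms,\alpha)\}=\alpha+\frac{1-\alpha}{2m}.
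$$
The error variances therefore have the following orders.

| | static bound (for $\alpha>0$) | pure filter | smoother |
|---|---|---|---|
| $\lvert\vartheta\rvert<1$ | $N^{-\alpha}$ | $N^{-1}$ | $N^{-1}$ |
| $\lvert\vartheta\rvert=1$ | $N^{-\alpha}$ | $N^{-\alpha-(1-\alpha)/(2m)}$ | $N^{-\alpha-(1-\alpha)/(2m)}$ |
| $\lvert\vartheta\rvert>1$ | $N^{-\alpha}$ | $N^{-\alpha}$ | $N^{-1}$ |

With $\alpha>0$ and unit white noise, the hypotheses of Picci et al. (2022) hold, and their bound has the right order only in the last row. With $\alpha=0$ their hypotheses fail, yet the filter is consistent in the first two rows.

**Example 2.** Under Assumption C, suppose that $M_{[j]}$ has rank $q$ on all of $\overline{\mathbb D}$. Then $\Omega_j=0$, as in the proof of Corollary 1, and $G^*D_NG\gtrsim N^{\alpha_j}I$ on $\mathbb T$. Theorem 2 gives $\|\Pi_N\|\lesssim N^{-\alpha_j}$, however weak the other $n-j$ factors are. Tall transfer functions typically have no zeros (Anderson & Deistler, 2008), which makes $j=q+1$ a natural case.

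## 7 Conclusion

Under Assumptions A to C, the filtering error is, up to constants, the smoothing error plus an explicit cost of causality. The first term is governed by the strengths and by the zeros on the unit circle. The second is governed by what the strongest factors fail to determine causally. Together they give the exact rate for every linear combination of the factors. Without Assumption C, the filter is consistent exactly when the information on the shocks diverges at every point of the open unit disc.

## Appendix: An analytic partition of unity

**Lemma 1.** *Let $k\ge1$, and let $f_1,\dots,f_p$ be polynomials of degree at most $k$ with no zeros in $\mathbb D$. There are $\varphi_1,\dots,\varphi_p\in H^\infty$ such that*
$$
\sum_i\varphi_i=1,\qquad|\varphi_i|^2\le c\,\frac{|f_i|^2}{\sum_l|f_l|^2}
$$
*in $\mathbb D$ and a.e. on $\mathbb T$, where $c$ depends only on $k$ and $p$.*

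**Proof.** After multiplication by constants of modulus one, we may assume $f_i(0)>0$. Then $f_i/f_i(0)$ is a product of at most $k$ factors $1-z/z_0$ with $|z_0|\ge1$, each of which has positive real part in $\mathbb D$. So $f_i$ has an analytic root $g_i=f_i^{1/(2k)}$ with $|\arg g_i|\le\pi/4$. It follows that
$$
\Big|\sum_lg_l\Big|\ge\sum_l\operatorname{Re}g_l\ge2^{-1/2}\sum_l|g_l| .
$$
The analytic functions $h_i=g_i/\sum_lg_l$ therefore sum to one and satisfy
$$
|h_i|\le\sqrt2\,|g_i|/\max_l|g_l|\le\sqrt2 .
$$

Expand $1=(h_1+\dots+h_p)^{2kp}$ into $p^{2kp}$ products. Each product contains some $h_i$ at least $2k$ times. Assign it to one such index, and let $\varphi_i$ be the sum of the products assigned to $i$. Then $\sum_i\varphi_i=1$ and
$$
|\varphi_i|\le c|h_i|^{2k}\le c\,|f_i|/\max_l|f_l|\quad\text{in }\mathbb D .
$$
This is the required bound, and it passes to the boundary values. $\square$
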